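\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,urlcolor=blue,citecolor=black]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcommand{\trans}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ks}{\mathcal{K}_s}
\newcommand{\Ss}{\mathcal{S}_s}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
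\newcommand{\qede}{\hfill$\Diamond$}

\title{Normal Cones to Non-Negative Sparsity Sets\\ via a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 We give a short proof of Tam's formulae for the Mordukhovich normal cones to the non-negative sparse vectors and to the positive semi-definite matrices of bounded rank. One argument covers both sets. It works from the definition of the cone and needs no projection formula, eigenvalue inequality, tangent cone or theory of spectral functions. Its main step is a difference of two squares.
\end{abstract}

\section{Introduction}
 Many feasibility problems ask for a non-negative vector with few non-zero entries, or for a positive semi-definite matrix of small rank. Projection algorithms can be run on such constraints despite their non-convexity, and the hypotheses which guarantee local convergence are expressed through \emph{Mordukhovich normal cones} \cite{LLM,Phan}. For both constraints these cones were determined by Tam \cite[Th.~3.4 and Th.~3.12]{Tam}. Without the sign condition, the corresponding formulae are due to Bauschke, Luke, Phan and Wang \cite{BLPW} for vectors and to Luke \cite{Luke} for rectangular matrices. Luke's proof was later simplified by Hosseini, Luke and Uschmajew \cite{HLU}.

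 Tam's proof has two stages. The first describes all projections onto the vector set, derives a decomposition lemma, and follows the associated index sets to the limit. The second passes to matrices by Lewis's theorem on sub-differentials of \emph{spectral functions} \cite{Lewis}. The short proof of that theorem by Drusvyatskiy and Kempton \cite{DK} rests in turn on Moreau envelopes and on the von Neumann--Theobald trace inequality, including its equality case.

 Later work approaches the matrix set through its \emph{tangent cone} \cite{LKB,OGA,YGY,Concordet}. Olikier, Gallivan and Absil compute the polar of this cone, but for the Mordukhovich cone they appeal to Tam's theorem \cite[Prop.~6.28 and Prop.~6.29]{OGA}.

\bigskip

 Here we prove both formulae at once, for every sparsity level and at every point, from elementary linear algebra. The outline is the one used in \cite{BLPW,Luke,HLU,Tam}: one inclusion follows by taking limits in a necessary condition for nearest points, and the other by moving to nearby points of maximal rank. The necessary condition has a standard first-order proof. The real task is to certify that a given matrix is a \emph{nearest} point of a non-convex set. Our contribution is to do this by a three-line calculation, which exploits the fact that orthogonal projectors of equal rank have equal norm.

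\bigskip

 Section~\ref{sec:prelim} fixes notation. The whole proof consists of Lemma~\ref{lem:nec}, Lemma~\ref{lem:suf} and Theorem~\ref{th:main} in Section~\ref{sec:normalCones}. Section~\ref{sec:regular} shows that the same calculation also gives Tam's characterization of prox-regularity.

\section{Preliminaries and Notation}\label{sec:prelim}
Let $\Omega$ be a non-empty closed subset of a Euclidean space $\E$, and write $P_\Omega(W)$ for the set of points of $\Omega$ nearest to $W\in\E$. Expanding $\|X+Y-Z\|^2\geq\|Y\|^2$ shows that, for $X\in\Omega$ and $Y\in\E$,
\begin{equation}\label{eq:nearest}
  X\in P_\Omega(X+Y)\iff 2\langle Y,Z-X\rangle\leq\|Z-X\|^2\ \text{ for all }Z\in\Omega.
\end{equation}
As in \cite{Tam} (see also \cite[Th.~1.6]{Mord}), the \emph{Mordukhovich normal cone} $N_\Omega(\bX)$ at $\bX\in\Omega$ consists of all limits
\begin{equation}\label{eq:def}
  Y=\lim_{k\to\infty}\alpha_k(W_k-X_k),\quad\text{where }\ \alpha_k\geq0,\ \ W_k\to\bX,\ \ X_k\in P_\Omega(W_k).
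\end{equation}

The space $\Sym^m$ of real symmetric $m\times m$ matrices carries the inner product $\langle X,Y\rangle=\tr(X^\trans Y)$, the Frobenius norm $\|\cdot\|$ and the semi-definite order $\preceq$. For $x,y\in\R^m$, the number of non-zero entries of $x$ is $\|x\|_0$, and $x\odot y$ is the entrywise product. Fix $s\in\{0,1,\dots,m\}$. The two sets under study are
$$\Ks:=\{x\in\R^m:x\geq0,\ \|x\|_0\leq s\},\qquad \Ss:=\{X\in\Sym^m:X\succeq0,\ \rank X\leq s\}.$$
We use the following textbook facts.

\begin{fact}[Linear algebra]\label{fact:la}\leavevmode
 \begin{enumerate}[(a)]
  \item If $A,B\succeq0$, then $\langle A,B\rangle\geq0$.
  \item The orthogonal projector $\Pi$ onto a subspace $L\subseteq\R^m$ satisfies $0\preceq\Pi\preceq I$ and $\|\Pi\|^2=\dim L$.
  \item Semi-definiteness and upper bounds on the rank are preserved under limits.
 \end{enumerate}
\end{fact}

\section{Normal Cones}\label{sec:normalCones}
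The isometry $x\mapsto\diag(x)$ identifies $\R^m$ with the space $\D^m$ of diagonal matrices. It turns $\odot$, $\leq$ and $\|\cdot\|_0$ into the matrix product, $\preceq$ and $\rank$. We can therefore treat $\Ks$ and $\Ss$ together by setting
$$\E\in\{\D^m,\Sym^m\},\qquad \Cs:=\Ss\cap\E,$$
and taking normal cones to $\Cs$ within $\E$.

\subsection{Nearest Points}
The first lemma is a first-order optimality condition. Its two variations, by congruence and by adding a rank-one matrix, are familiar in low-rank optimization (compare \cite{HS,BM}).

\begin{lemma}[Necessary condition]\label{lem:nec}
 Let $X,Y\in\E$ with $X\in P_{\Cs}(X+Y)$. Then $XY=0$. If $\rank X<s$, then also $Y\preceq0$.
\end{lemma}
\begin{proof}
 If a curve $Z(t)=X+tH+O(t^2)$ lies in $\Cs$ for $t>0$, then dividing \eqref{eq:nearest} by $t$ and letting $t\downarrow0$ gives $\langle Y,H\rangle\leq0$. The curve $Z(t)=(I+tYX)X(I+tYX)^\trans$ lies in $\Cs$, so
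 $$0\geq\langle Y,YX^2+X^2Y\rangle=2\|XY\|^2.$$
 If $\rank X<s$, we may also take $Z(t)=X+tvv^\trans$ for any $v\in\R^m$ (any standard basis vector, if $\E=\D^m$). This gives $v^\trans Yv\leq0$ for all such $v$, that is, $Y\preceq0$.
\end{proof}

The second lemma is the main step.

\begin{lemma}[Sufficient condition]\label{lem:suf}
 Let $X,Y\in\Sym^m$ with $X\succeq0$ and $Y\preceq I$. Let $\Pi$ be the orthogonal projector onto an $s$-dimensional subspace $L$ with $\range X\subseteq L\subseteq\ker Y$. Then
 $$X+t\Pi\in P_{\Ss}(X+t\Pi+tY)\quad\text{for all }t>0.$$
\end{lemma}
\begin{proof}
 The matrix $X+t\Pi$ is positive semi-definite with range in $L$, so it belongs to $\Ss$ and is orthogonal to $Y$. Also, $Y=(I-\Pi)Y(I-\Pi)\preceq I-\Pi$. Given $Z\in\Ss$, let $\Gamma$ be the orthogonal projector onto an $s$-dimensional subspace containing $\range Z$. Then
 \begin{equation}\label{eq:squares}
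 \begin{aligned}
  2\langle tY,Z-X-t\Pi\rangle=2t\langle Y,Z\rangle
   &\leq 2t\langle I-\Pi,Z\rangle+2t\langle I-\Gamma,X\rangle\\
   &=2t\langle\Gamma-\Pi,Z-X\rangle\\
   &=\|Z-X-t\Pi\|^2-\|Z-X-t\Gamma\|^2.
 \end{aligned}
 \end{equation}
 The inequality is Fact~\ref{fact:la}(a) for the pairs $(I-\Pi-Y,Z)$ and $(I-\Gamma,X)$. The second line uses $\Gamma Z=Z$ and $\Pi X=X$, and the third uses $\|\Pi\|^2=\|\Gamma\|^2=s$. Discard the last square and apply \eqref{eq:nearest}.
\end{proof}

\subsection{Sparse Vectors and Low-Rank Matrices}
Each lemma supplies one inclusion of Tam's formulae.

\begin{theorem}[Mordukhovich normal cones to $\Ks$ and $\Ss$ {\cite[Th.~3.4 and Th.~3.12]{Tam}}]\label{th:main}
 For every $s\in\{0,1,\dots,m\}$, $\overline{x}\in\Ks$ and $\bX\in\Ss$,
 \begin{align*}
  N_{\Ks}(\overline{x})&=\{y\in\R^m:\overline{x}\odot y=0,\ y\leq0\}\cup\{y\in\R^m:\overline{x}\odot y=0,\ \|y\|_0\leq m-s\},\\
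  N_{\Ss}(\bX)&=\{Y\in\Sym^m:\bX Y=0,\ Y\preceq0\}\cup\{Y\in\Sym^m:\bX Y=0,\ \rank Y\leq m-s\}.
 \end{align*}
\end{theorem}
\begin{proof}
 Let $\bX\in\Cs$ and $Y\in\E$. We must show that $Y\in N_{\Cs}(\bX)$ if and only if $\bX Y=0$ and at least one of $Y\preceq0$ and $\rank Y\leq m-s$ holds.

 ($\subseteq$) Let $Y_k:=\alpha_k(W_k-X_k)\to Y$ as in \eqref{eq:def}. Since $\|W_k-X_k\|\leq\|W_k-\bX\|$, we have $X_k\to\bX$. Lemma~\ref{lem:nec} gives $X_kY_k=0$, and hence $\bX Y=0$. Suppose $Y\not\preceq0$. For large $k$ we then have $Y_k\not\preceq0$, so $\rank X_k=s$ by Lemma~\ref{lem:nec}, and $X_kY_k=0$ forces $\rank Y_k\leq m-s$. Thus $\rank Y\leq m-s$.

 ($\supseteq$) Let $\bX Y=0$. It suffices to find $X_t\in P_{\Cs}(X_t+tY)$ with $X_t\to\bX$ as $t\downarrow0$, for then $W_t:=X_t+tY\to\bX$ and $Y=t^{-1}(W_t-X_t)$.

 If $Y\preceq0$, then $\langle tY,Z-\bX\rangle=t\langle Y,Z\rangle\leq0$ for all $Z\in\Cs$. By \eqref{eq:nearest}, we may take $X_t:=\bX$.

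 If $\rank Y\leq m-s$, scale $Y$ by a positive number so that $Y\preceq I$. This is harmless because $N_{\Cs}(\bX)$ is a cone. Since $\range\bX\subseteq\ker Y$ and $\rank\bX\leq s\leq\dim\ker Y$, there is an $s$-dimensional subspace $L$ between $\range\bX$ and $\ker Y$. If $\E=\D^m$, these two are coordinate subspaces and we choose $L$ to be one as well. The orthogonal projector $\Pi$ onto $L$ then lies in $\E$, and so does $X_t:=\bX+t\Pi$. By Lemma~\ref{lem:suf}, $X_t$ is a nearest point to $X_t+tY$ in $\Ss$, and hence in $\Cs=\Ss\cap\E$.
\end{proof}

\begin{remark}[Comparison with other routes]
 The conclusion of Lemma~\ref{lem:suf} can be read off from the known Eckart--Young type formula for $P_{\Ss}$ \cite[Prop.~3.11]{Tam}. That formula then carries the difficulty, and in \cite{Tam} it is derived from the vector projection and the trace inequality. Another route is to find the tangent cone, for example by a block decomposition and a Schur complement \cite[Th.~S2.1]{Concordet}, then to compute its polar, and finally to use the equivalence of \eqref{eq:def} with the definition by limits of such polars. Calculation \eqref{eq:squares} replaces either route. It holds for all $Z\in\Ss$ and all $t>0$, and involves no diagonalization, matrix inverse or remainder term. It also removes the need for the two rates $1/k$ and $1/\sqrt{k}$ in the proof of \cite[Th.~3.4]{Tam}.

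 Expressing $\rank Z\leq s$, for $Z\succeq0$, as $\langle I-\Gamma,Z\rangle=0$ with $\Gamma$ a projector of rank $s$ is a well-known device (see, for example, the convex iteration method in \cite{Dattorro}). We are not aware of an earlier use of \eqref{eq:squares} to compute these cones.
\qede\end{remark}

The lemmas also determine the \emph{proximal normal cone} $N^{\rm prox}_\Omega(\bX):=\R_+(P_\Omega^{-1}(\bX)-\bX)$.

\begin{corollary}[Proximal normal cones {\cite[Th.~3.9 and Th.~3.17]{Tam}}]\label{cor:prox}
 For $\bX\in\Cs$,
 $$N^{\rm prox}_{\Cs}(\bX)=\begin{cases}
   \{Y\in\E:\bX Y=0,\ Y\preceq0\}, & \rank\bX<s,\\
   \{Y\in\E:\bX Y=0\}, & \rank\bX=s.
 \end{cases}$$
\end{corollary}
\begin{proof}
 Lemma~\ref{lem:nec} gives ``$\subseteq$''. The reverse inclusion for $Y\preceq0$ was shown in the proof of Theorem~\ref{th:main}. Suppose $\rank\bX=s$, let $\Pi$ be the orthogonal projector onto $\range\bX$, and let $t>0$ be a lower bound for the non-zero eigenvalues of $\bX$. Then $\bX-t\Pi\succeq0$, and Lemma~\ref{lem:suf} applied to this matrix gives
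 \begin{equation}\label{eq:uniform}
  \bX\in P_{\Cs}(\bX+tY)\quad\text{for all }Y\in\E\text{ with }\bX Y=0\text{ and }Y\preceq I.
 \end{equation}
 Scaling $Y$ finishes the proof.
\end{proof}

\section{Regularity Properties}\label{sec:regular}
The step length $t$ in \eqref{eq:uniform} can be chosen locally uniformly, which is what prox-regularity requires. Following \cite{PRT,Tam}, call $\Omega$ \emph{prox-regular} at $\bX\in\Omega$ if each $\bY\in N_\Omega(\bX)$ admits $\epsilon,\rho>0$ with the following property. Put $\Omega_\epsilon:=\{Z\in\Omega:\|Z-\bX\|<\epsilon\}$. For all $X\in\Omega_\epsilon$ and $Y\in N_\Omega(X)$ with $\|Y-\bY\|<\epsilon$, the only point of $\Omega_\epsilon$ nearest to $X+\rho Y$ is $X$.

\begin{proposition}[Prox-regularity of $\Ks$ and $\Ss$ {\cite[Prop.~4.4 and Prop.~4.5]{Tam}}]
 Let $1\leq s\leq m-1$. The points of $\Cs$ at which $\Cs$ is prox-regular are exactly those of rank $s$.
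\end{proposition}
\begin{proof}
 Let $\bX\in\Cs$ have rank $s$. By continuity of eigenvalues, there are $\epsilon\in(0,1)$ and $t>0$ such that every $X\in\Cs$ with $\|X-\bX\|<\epsilon$ has $s$ eigenvalues which are at least $t$. Given $\bY\in N_{\Cs}(\bX)$, put $M:=\|\bY\|+1$ and $\rho:=t/(2M)$. For such an $X$, and for $Y\in N_{\Cs}(X)$ with $\|Y-\bY\|<\epsilon$, we have $XY=0$ and $Y/M\preceq I$. Hence \eqref{eq:uniform}, applied at $X$, and \eqref{eq:nearest} give
 $$\|X+\rho Y-Z\|^2-\|\rho Y\|^2=\|Z-X\|^2-2\rho\langle Y,Z-X\rangle\geq\tfrac12\|Z-X\|^2\quad\text{for all }Z\in\Cs.$$
 So $X$ is the only point of $\Cs$ nearest to $X+\rho Y$.

 Now let $\rank\bX<s$, and choose a unit vector $v\in\ker\bX$ with $\bY:=vv^\trans\in\E$. Since $1\leq m-s$, Theorem~\ref{th:main} gives $\bY\in N_{\Cs}(\bX)$. For any $\epsilon,\rho>0$ and $0<t<\min\{\epsilon,\rho\}$, the point $\bX+t\bY\in\Cs$ lies within $\epsilon$ of $\bX$ and is closer than $\bX$ to $\bX+\rho\bY$. Thus prox-regularity fails at $\bX$.
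\end{proof}

\section{Conclusion}
Tam's normal cone formulae follow from two first-order variations and the difference of squares \eqref{eq:squares}. The vector formula is the diagonal case of the matrix argument, so nothing has to be transferred between the two settings. The same two lemmas give the proximal normal cones and the points of prox-regularity. The criteria for strong regularity in \cite[Sec.~4]{Tam} are deduced there directly from the formulae of Theorem~\ref{th:main}, so they too can now be obtained without the theory of spectral functions.

\begin{thebibliography}{99}

\bibitem{BLPW}
H.~H. Bauschke, D.~R. Luke, H.~M. Phan and X.~Wang.
Restricted normal cones and sparsity optimization with affine constraints.
\emph{Found. Comput. Math.}, 14:63--83, 2014.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro.
A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization.
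\emph{Math. Program.}, 95:329--357, 2003.

\bibitem{Concordet}
D.~Concordet.
Nonstandard likelihood-ratio limits under semidefinite rank constraints.
arXiv:2607.13761, 2026.

\bibitem{Dattorro}
J.~Dattorro.
\emph{Convex Optimization \& Euclidean Distance Geometry}.
Meboo Publishing, 2005, and later online editions.

\bibitem{DK}
D.~Drusvyatskiy and C.~Kempton.
Variational analysis of spectral functions simplified.
arXiv:1506.05170, 2015.

\bibitem{HS}
U.~Helmke and M.~A. Shayman.
Critical points of matrix least squares distance functions.
\emph{Linear Algebra Appl.}, 215:1--19, 1995.

\bibitem{HLU}
S.~Hosseini, D.~R. Luke and A.~Uschmajew.
Tangent and normal cones for low-rank matrices.
In \emph{Nonsmooth Optimization and Its Applications}, Birkh\"auser, 2019. Also INS Preprint No.~1715, Bonn, 2017.

\bibitem{LKB}
E.~Levin, J.~Kileel and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
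arXiv:2207.03512, 2022.

\bibitem{Lewis}
A.~S. Lewis.
Nonsmooth analysis of eigenvalues.
\emph{Math. Program.}, 84:1--24, 1999.

\bibitem{LLM}
A.~S. Lewis, D.~R. Luke and J.~Malick.
Local linear convergence for alternating and averaged nonconvex projections.
\emph{Found. Comput. Math.}, 9:485--513, 2009.

\bibitem{Luke}
D.~R. Luke.
Prox-regularity of rank constraint sets and implications for algorithms.
\emph{J. Math. Imaging Vision}, 47:231--238, 2013.

\bibitem{Mord}
B.~S. Mordukhovich.
\emph{Variational Analysis and Generalized Differentiation I: Basic Theory}.
Springer, 2006.

\bibitem{OGA}
G.~Olikier, K.~A. Gallivan and P.-A. Absil.
First-order optimization on stratified sets.
arXiv:2303.16040, 2023.

\bibitem{Phan}
H.~M. Phan.
Linear convergence of the Douglas--Rachford method for two closed sets.
\emph{Optimization}, 65:369--385, 2016.

\bibitem{PRT}
R.~A. Poliquin, R.~T. Rockafellar and L.~Thibault.
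Local differentiability of distance functions.
\emph{Trans. Amer. Math. Soc.}, 352:5231--5249, 2000.

\bibitem{Tam}
M.~K. Tam.
Regularity properties of non-negative sparsity sets.
\emph{J. Math. Anal. Appl.}, 447:758--777, 2017. arXiv:1607.05924.

\bibitem{YGY}
Y.~Yang, B.~Gao and Y.-X. Yuan.
Variational analysis of determinantal varieties.
arXiv:2511.22613, 2025.

\end{thebibliography}

\end{document}
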